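# SMOOTHNESS ALONG HORIZONTAL LINES AND THE LORENTZ OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line in a Euclidean space is *horizontal* for a compact group $G$ of orthogonal transformations if it is perpendicular to the orbits that it meets. A *Lorentz point* is a point whose connected stabilizer acts on the normal space of the orbit with the same orbits as $O(n)$ on $\mathbb R^n\times\mathbb R^m$, $n\ge2$. We prove that if $G$ has no Lorentz points, then every function that is smooth along the horizontal lines, with locally uniform bounds on the derivatives, is smooth. No invariance is assumed. If $G$ has a Lorentz point, such a function need not be differentiable. For equivariant maps under any isometric action of a compact Lie group we obtain a criterion without loss of derivatives: a map is $C^{k,\omega}$ exactly when it is locally uniformly so along horizontal geodesics and satisfies explicit linear conditions at the Lorentz points.

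**Key words and phrases:** Lorentz invariant function, equivariant map, horizontal line, separate smoothness, removable singularity, restriction theorem.

**AMS Subject Classification.** Primary 58C25, 57S15; Secondary 26B05, 53C12.

## 1. Introduction and notation

Let a compact Lie group $G$, with Lie algebra $\mathfrak g$, act smoothly and isometrically on a $C^\infty$ Riemannian manifold $M$. The action is *linear* if $M$ is a Euclidean space $V$ and $G\subseteq O(V)$. The *horizontal space* at $p$ is $H_p=(\mathfrak gp)^\perp$. A geodesic whose velocity is horizontal at one point has horizontal velocity everywhere, and is called *horizontal*. For a linear action, the line $x+t\xi$ is horizontal exactly when $\langle Xx,\xi\rangle=0$ for all $X\in\mathfrak g$. In particular $x\in H_x$, and $\xi\in H_x$ if and only if $x\in H_\xi$.

Denote by $G_p^0$ the identity component of the stabilizer of $p$, and split orthogonally
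$$H_p=B_p\oplus N_p,$$
where $B_p$ consists of the vectors fixed by $G_p^0$. We call $p$ a *Lorentz point* if $N_p\ne0$ and $G_p^0$ is transitive on the unit sphere of $N_p$. This does not depend on the invariant metric. In the terminology of [15], these points form the strata of quotient codimension one.

The name refers to the action of $O(n)$, $n\geq2$, on $\mathbb R^n\times\mathbb R$, whose invariants are the Lorentz invariant functions of Sendov [19]. There the Lorentz points form the axis $x=0$, and the horizontal lines are those lying in planes through the axis. Sendov showed that, up to second order, an invariant function is as smooth as its restriction to such a plane. Invariance is essential: $x_1^3/\|x\|^2$ is linear on each of these planes and is not differentiable on the axis.

Our first result says that this example is the only obstruction, for every linear action. Call a map on an open subset of $V$ *horizontally smooth* if it is $C^\infty$ along every horizontal line and, for each $j\ge0$, its $j$th derivative with respect to arc length is bounded on compact sets, independently of the line.

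**Theorem 1.1.** *For a compact group $G\subseteq O(V)$ the following are equivalent:*

(i) *$G$ has no Lorentz points;*

(ii) *every horizontally smooth real function on an open subset of $V$ is $C^\infty$;*

(iii) *every horizontally smooth real function on $V$ is differentiable;*

(iv) *every horizontally smooth equivariant map from $V$ to a finite-dimensional representation of $G$ is differentiable.*

Condition (i) is easily met. At a Lorentz point $\dim N_p\le\dim G_p^0+1$, so $B_p$ has codimension at most $\dim G+1$ in $V$. Hence (i) holds if every nonzero $X\in\mathfrak g$ has rank greater than $\dim G+1$. For the circle acting on $\mathbb C^n$, $n\ge2$, we conclude that a function which is locally uniformly smooth on the Lagrangian subspaces is smooth.

For a second example let $O(n)$ act on $m$-tuples of vectors in $\mathbb R^n$, $n\ge2$. At a tuple of rank $r\le n-2$, the group $G_p^0=SO(n-r)$ acts on $N_p=(\mathbb R^{n-r})^{m-r}$. So (i) holds exactly when $m\ge n$. In that range, free motions with zero total angular momentum detect the smoothness of arbitrary functions of $m$ points.

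Our second result allows Lorentz points and finite smoothness. A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Thus $\omega(r)\ge r$ for $r\le1$, and $\omega(cr)\le c\,\omega(r)$ for $c\geq1$. A *smooth module* is a Fréchet space $W$ with a continuous linear action of $G$ whose orbit maps are smooth. The examples to keep in mind are finite-dimensional representations and $C^\infty(G)$. For $W$-valued quantities, $w=O(r)$ means that $w/r$ stays in a bounded set. A map is $C^{k,\omega}$ if it is $C^k$ and, locally in charts, $D^kF(x)-D^kF(y)=O(\omega(\|x-y\|))$.

A locally bounded map $F:M\to W$ is *horizontally* $C^{k,\omega}$ if it is $C^k$ along horizontal geodesics and
$$(F\circ\gamma)^{(k)}(t)-(F\circ\gamma)^{(k)}(s)=O(\omega(|t-s|)),\tag{1.1}$$
uniformly over the unit speed horizontal segments $\gamma$ of length at most one in any given compact set. Consider the condition

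$(L_k)$ *for every Lorentz point $p$ and every $j\le k$, the map*
$$v\mapsto\frac{d^j}{dt^j}\Big|_{t=0}F(\exp_p tv),\qquad v\in N_p,$$
*is a polynomial.*

**Theorem 1.2.** *Let a compact Lie group $G$ act smoothly and isometrically on $M$. Let $W$ be a smooth module, $k\ge0$ an integer and $\omega$ a modulus. An equivariant map $F:M\to W$ is $C^{k,\omega}$ if and only if it is horizontally $C^{k,\omega}$ and satisfies $(L_k)$.*

By equivariance, $(L_k)$ is a linear condition on the derivatives along a single geodesic through $p$. It says that the $j$th derivative, spread over the sphere of $N_p$ by the group, contains no spherical harmonics of degree above $j$.

Criteria for smoothness along curves were given by Boman [4] for all smooth curves, by Journé [12] for two transverse foliations, and by Katok and Spatzier [13] for smooth bracket generating distributions. They do not give Theorem 1.1, because the spaces $H_p$ jump at singular orbits. For instance, if $B_0=0$, every continuous horizontal vector field vanishes at the origin.

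For invariant functions of symmetric matrices, finite differentiability goes back to Ball [2] and Sylvester [20]; see also [11]. Smooth invariant functions of other actions are compared in [1, 16]. Equivariant maps associated with the second-order cone and with matrix spectra are treated in [7, 9]. Conditions of type $(L_k)$ are known for smooth tensors in cohomogeneity one [10] and for polynomial covariants of adjoint representations [6, 14]. Theorem 1.2 shows that the deeper singular orbits never impose further conditions, whatever the group or the order of smoothness.

Sections 2–4 prove Theorem 1.2. Sections 5 and 6 deduce (i)⇒(ii) in Theorem 1.1, and Section 7 proves (iv)⇒(i). The implications (ii)⇒(iii)⇒(iv) are immediate. Our constants depend on the action, and we claim no finite-order version of Theorem 1.1.

Three elementary facts will be needed.

**Lemma 1.3.**

(i) *If $F$ is horizontally $C^{k,\omega}$, its derivatives of order at most $k$ along unit speed horizontal geodesics are locally bounded.*

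(ii) *If it is also equivariant, it is continuous.*

(iii) *Let $F$ be a bounded map on a Euclidean ball. Suppose that for each $x$ in a smaller open ball there is a polynomial $Q_x$ of degree at most $k$ with*
$$F(y)-Q_x(y)=O\big(\|y-x\|^k\omega(\|y-x\|)\big),$$
*uniformly in $x$ and for $\|y-x\|$ below a fixed positive bound. Then $F$ is $C^{k,\omega}$ on the smaller ball.*

*The resulting bounds in* (i) *and* (iii) *are uniform when the assumed bounds are.*

*Proof.* (i) On a segment of fixed length, $F\circ\gamma$ differs from its Taylor polynomial by $O(1)$. So this polynomial, and hence each of its coefficients, is bounded.

(ii) As $y\to x$, the point of $Gx$ nearest to $y$ can be written $g_yx$ with $g_y\to1$. It is joined to $y$ by a short horizontal geodesic, so $F(y)-g_yF(x)\to0$.

(iii) Put $r=\|x-y\|$. Comparing the two polynomials on a ball of radius $r$ gives $D^j(Q_x-Q_y)(y)=O(r^{k-j}\omega(r))$. Hence $x\mapsto D^jQ_x(x)$ has derivative $D^{j+1}Q_x(x)$ for $j<k$, and has modulus $O(\omega)$ for $j=k$. These maps are bounded as in (i). □

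## 2. Polynomials along horizontal lines

For a linear action, call a point *regular* if its orbit has the largest dimension, and *singular* otherwise. The singular points form a proper algebraic subset. Near a regular point $y$ the orbits form a smooth foliation. So, for each $\xi\in H_y$, there is a smooth function $h$ near $y$, constant on the local leaves, such that
$$\nabla h(y)=\xi,\qquad \nabla h(x)\in H_x,\qquad \nabla^2h(y)Xy=X\xi\quad(X\in\mathfrak g).\tag{2.1}$$
The last identity comes from differentiating $\langle\nabla h(x),Xx\rangle=0$.

The next result is where the absence of a Lorentz point is first used. It assumes no symmetry of $u$.

**Proposition 2.1.** *Let a connected compact Lie group $K$ act orthogonally on $S=B\oplus N$, where $B$ is the fixed subspace and $N=B^\perp\ne0$. Suppose $K$ is not transitive on the unit sphere of $N$. Let $u:S\to W$ be continuous, positively homogeneous of integer degree $j\geq0$, and $C^\infty$ on $S\setminus B$. If $u$ is a polynomial of degree at most $j$ along every horizontal line, then $u$ is a polynomial.*

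*Proof.* Since $K$ is connected, $\dim N\ge2$. An orbit of codimension one in $N$ would be open and closed in a sphere, hence equal to it. Thus
$$\dim H_y\ge\dim B+2\qquad\text{for all }y\in S.\tag{2.2}$$
Let $y$ be regular, so that $y\notin B$. Choose $\xi\in H_y\setminus(B+\mathbb Ry)$ and $h$ as in (2.1). For $x$ in a neighbourhood $U$ of $y$, the vectors $x$ and $\nabla h(x)$ are independent modulo $B$. The horizontal lines
$$\Gamma(x,t)=x+t\nabla h(x),\qquad t\in\mathbb R,$$
therefore avoid $B$.

Let $\mathcal P$ be the space of smooth maps $w:S\setminus B\to W$ such that $w(\Gamma(x,\cdot))$ is a polynomial of degree at most $j$ for every $x\in U$. We claim that $\mathcal P$ is closed under differentiation.

Let $w\in\mathcal P$. By interpolation, the coefficients of $w(\Gamma(x,\cdot))$ are smooth in $x$. Fix $x$ and an eigenvector $e$ of $\nabla^2h(x)$ with eigenvalue $\kappa\in\mathbb R$. Differentiating in the direction $e$ shows that
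$$(1+t\kappa)\,(\partial_ew)(\Gamma(x,t))$$
is a polynomial in $t$ of degree at most $j$. If $\kappa\ne0$, it vanishes at the real number $t=-1/\kappa$, so it is divisible by $1+t\kappa$. In either case $(\partial_ew)(\Gamma(x,\cdot))$ is a polynomial of degree at most $j$. The eigenvectors span $S$, and the claim follows.

In particular $D^{j+1}u(y+t\xi)$ is a polynomial in $t$. Since $\xi\notin B$, homogeneity gives
$$D^{j+1}u(y+t\xi)=t^{-1}D^{j+1}u(\xi+y/t)\to0\qquad(t\to+\infty).$$
Thus $D^{j+1}u(y)=0$. Regular points are dense and $S\setminus B$ is connected, so $u$ is a polynomial there, and by continuity on all of $S$. □

The proof uses that all focal points along a horizontal line are real. The same fact is used in [1] to compare mean curvatures of orbits.

## 3. Reduction to a slice

Our induction rescales both the map and the metric, so we work with families. Fix $G$, $M$, $W$ and $k$. A family of triples $(\mu,\omega,F)$ is *admissible* if:

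- **(A1)** the $\mu$ are invariant Riemannian metrics which, together with their inverses and their derivatives of each order, are locally bounded uniformly over the family;
- **(A2)** each $F$ is equivariant and horizontally $C^{k,\omega}$ for $\mu$, and the local bounds on $F$ and in (1.1) are uniform over the family;
- **(A3)** each $F$ satisfies $(L_k)$ for $\mu$.

We recall the slice theorem [5, Chapter VI]. Through each $p\in M$ there is a $G_p$-invariant submanifold $D$, equivariantly diffeomorphic to a ball in $H_p$, such that $G\times_{G_p}D\to M$ is a diffeomorphism onto an open set. For linear actions one can take a small ball about $p$ in $p+H_p$.

Put $K=G_p^0$, and let $\mathfrak m$ be a $K$-invariant complement of its Lie algebra $\mathfrak k$ in $\mathfrak g$. For $y\in D$ we have $G_y^0=K_y^0$ and $T_yM=\mathfrak my\oplus T_yD$. The map $(A,y)\mapsto e^Ay$, with $A\in\mathfrak m$ small, gives coordinates around $D$.

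The following is a version of the usual passage to a metric on a slice; compare [1, 15].

**Lemma 3.1.** *Given an admissible family on $M$, there are metrics $\bar\mu$ on $D$ for which the triples $(\bar\mu,\omega,F|_D)$ form an admissible family for $K$.*

*Proof.* For $\eta\in T_yD$, let $A(\eta)\in\mathfrak m$ be the unique element such that $\hat\eta=\eta+A(\eta)y$ is $\mu$-orthogonal to $\mathfrak my$. Define $\bar\mu(\eta,\zeta)=\mu(\hat\eta,\hat\zeta)$. These metrics satisfy (A1).

For $X\in\mathfrak k$ we have $\bar\mu(\eta,Xy)=\mu(\hat\eta,Xy)$. So $\eta\mapsto\hat\eta$ is a $K_y$-equivariant isomorphism between the horizontal spaces of the two actions at $y$. The actions therefore have the same Lorentz points in $D$, and their spaces $N_y$ correspond.

Let $\sigma$ be a horizontal geodesic of $\bar\mu$. Solve $c'=cA(\sigma')$, $c(0)=1$, in $G$, and put $\gamma=c\sigma$. Then $\gamma'=c\,\widehat{\sigma'}$, so $\gamma$ is horizontal and has the same speed as $\sigma$.

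We check that $\gamma$ is a geodesic. A variation of $\gamma$ with fixed ends can be written $\gamma_s=c_s\sigma_s$, where $c_0=c$ and $\sigma_s$ is a variation of $\sigma$ in $D$ with fixed ends. Write $c_s^{-1}c_s'=A_s+X_s\in\mathfrak m\oplus\mathfrak k$ and $\eta_s=\sigma_s'+X_s\sigma_s$. Both $X_s$ and $A_s-A(\eta_s)$ are $O(s)$. Since $\sigma$ is horizontal,
$$\|\gamma_s'\|_\mu^2=\|\eta_s\|_{\bar\mu}^2+\|(A_s-A(\eta_s))\sigma_s\|_\mu^2=\|\sigma_s'\|_{\bar\mu}^2+O(s^2).$$
The first variation of the energy of $\gamma$ is thus zero.

Now
$$F(\sigma(t))=c(t)^{-1}F(\gamma(t)).\tag{3.1}$$
For unit speed $\sigma$ in a compact subset of $D$, the derivatives of $c$ are uniformly bounded. The group acts equicontinuously on $W$, and $\mathfrak g$ acts by continuous operators. So the Leibniz rule and Lemma 1.3(i) give (A2).

If $\sigma$ starts at $y$ with velocity $\eta$, then $c(t)$ is a smooth function of $t\eta$, and $\gamma(t)=\exp_y(t\hat\eta)$. So (3.1) also gives (A3). □

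## 4. Equivariant maps

The conditions in Theorem 1.2 are clearly necessary. Their sufficiency is the case of a single triple in the next result.

**Proposition 4.1.** *The maps of an admissible family are uniformly $C^{k,\omega}$ on a neighbourhood of each $p\in M$.*

*Proof.* We use induction on $\dim G_p$, simultaneously for all $G$, $M$, $W$ and $k$.

Since $F(e^Ay)=e^AF(y)$, Lemma 3.1 reduces us to the following situation. The group is the connected group $K=G_p^0$, and $M$ is a ball about $p=0$ in a Euclidean $K$-module $S=B\oplus N$ with fixed subspace $B$. Points outside $B$ have stabilizers of smaller dimension, so the induction hypothesis applies there. If $\dim K=0$, there are no such points and the hypothesis is not used.

Choose a small $r_0\in(0,1)$. For $a\in B$ with $\|a\|\le r_0$, the map $\exp_a^{-1}$ is then defined on the closed ball of radius $r_0$ about $a$. The derivatives of $\exp_a$ and $\exp_a^{-1}$ are bounded uniformly in $a$ and $\mu$, and both maps are equivariant. Every geodesic through $a$ is horizontal, so Taylor's formula gives
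$$F(\exp_av)=\sum_{j=0}^ku_j(v)+O\big(\|v\|^k\omega(\|v\|)\big).\tag{4.1}$$
Here $u_j$ is equivariant and homogeneous of degree $j$, and $u_j(v)=O(\|v\|^j)$. All these bounds are uniform.

**Step 1. Each $u_j$ is a polynomial.** Fix the triple and the point $a$, and use $\exp_a$ as coordinates. Suppose $u_0,\dots,u_{j-1}$ are polynomials. Put
$$R=F-\sum_{i<j}u_i,\qquad R_\rho(v)=\rho^{-j}R(\rho v).$$
By (4.1), $R_\rho\to u_j$ locally uniformly on $S$ as $\rho\downarrow0$. So $u_j$ is continuous, by Lemma 1.3(ii). The metrics with coefficients $\mu_\rho(v)=\mu(\rho v)$ converge smoothly on compact sets to an invariant inner product $\mu_0$.

Let $\xi$ be $\mu_0$-horizontal at $y\in S$. Let $\xi_\rho$ be its $\mu_\rho$-orthogonal projection onto the $\mu_\rho$-horizontal space at $y$. The $\mu_\rho$-geodesic $\gamma_\rho$ with this initial velocity converges to $y+t\xi$.

The curve $\rho\gamma_\rho$ is a horizontal $\mu$-geodesic of speed $O(\rho)$. Hence the oscillation of $(R_\rho\circ\gamma_\rho)^{(j)}$ on a bounded interval is $O(\omega(\rho))$. So $R_\rho\circ\gamma_\rho$ differs by $o(1)$ from its Taylor polynomial of degree $j$ at zero. It follows that $u_j(y+t\xi)$ is a polynomial in $t$ of degree at most $j$, and is the limit of these Taylor polynomials.

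Suppose $y$ is a Lorentz point. Then so is $\rho y$. The map $\xi\mapsto\xi_\rho$ is linear and $K_y$-equivariant, so it respects the spaces $N_y$. By (A3), the coefficient of $t^i$ in the Taylor polynomial is a homogeneous polynomial of degree $i$ in $\xi\in N_y$. This property passes to the limit. The coefficients of $u_j(y+t\xi)$ of order above $j$ vanish. Thus $u_j$ satisfies $(L_l)$ for $\mu_0$ and every $l$.

There are two cases.

**Case 1.a.** Suppose $N=0$, or $K$ is transitive on the sphere of $N$. Lines parallel to $B$ are horizontal, so $u_j(b+z)$ is a polynomial of degree at most $j$ in each coordinate of $b\in B$. If $N\ne0$, every $b\in B$ is a Lorentz point, and $(L_j)$ shows that $u_j(b+z)$ is a polynomial of degree at most $j$ in $z\in N$. By Lagrange interpolation, $u_j$ is a polynomial.

**Case 1.b.** Suppose neither holds. The map $u_j$ is continuous and has bounded degree along horizontal lines, so it is horizontally smooth. By the induction hypothesis, applied for every order of smoothness, it is $C^\infty$ on $S\setminus B$. Proposition 2.1 shows that it is a polynomial.

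**Step 2. Uniform expansions at all points.** Return to the original coordinates, and put $P_a=\sum_ju_j\circ\exp_a^{-1}$. By Step 1, these are smooth equivariant maps with uniformly bounded derivatives of each order. Moreover,
$$(F-P_a)(y)=O\big(\|y-a\|^k\omega(\|y-a\|)\big),\qquad\|y-a\|\le r_0.\tag{4.2}$$
For $0<\rho\le r_0/2$, consider on the ball $\|v\|<2$ the triples
$$\mu(a+\rho v),\qquad\frac{\omega(\rho\,\cdot)}{\omega(\rho)},\qquad\frac{(F-P_a)(a+\rho v)}{\rho^k\omega(\rho)}.$$
As $a$, $\rho$ and the original triple vary, they form one admissible family. Indeed, (4.2) gives boundedness, while (1.1) and $(L_k)$ survive the subtraction of $P_a$ and the rescaling.

Apply the induction hypothesis along the compact unit sphere of $N$. We get $c\in(0,1/2)$ such that the conclusion holds uniformly on the balls of radius $c$ centred on this sphere.

Let $\|x\|\le r_0/2$ and $x\notin B$. Write $x=a+\rho e$, with $a\in B$ and $e$ a unit vector of $N$. Then $F-P_a$ has a Taylor polynomial $T_x$ of degree $k$ at $x$, and
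$$D^jT_x(x)=O(\rho^{k-j}\omega(\rho)).\tag{4.3}$$
With $r=\|y-x\|$, we have
$$(F-P_a-T_x)(y)=O(r^k\omega(r))\tag{4.4}$$
for $r< c\rho$. For $c\rho\le r\le r_0/2$, formulae (4.2) and (4.3) bound $(F-P_a)(y)$ and $T_x(y)$ separately by $O(r^k\omega(r))$. So (4.4) holds for all $r\le r_0/2$. If $x\in B$, it holds with $a=x$ and $T_x=0$.

Finally, replace $P_a$ by its Taylor polynomial of degree $k$ at $x$. The error is $O(r^{k+1})$, and Lemma 1.3(iii) completes the induction. □

## 5. Horizontal polygons

In this section and the next, $G\subseteq O(V)$ has no Lorentz points. Let $\nu=\dim V$, and let $d$ be the dimension of the regular orbits. We show that small motions along the orbits can be reproduced by short polygons with horizontal edges. For global connectivity by such paths in positive curvature, see Wilking [21].

The first lemma is essentially the dimension count of [15, Lemma 4.1].

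**Lemma 5.1.** *Among the pairs $(x,\xi)$ with $\xi\in H_x$, those for which $x$ and all points of $\xi+\mathbb Rx$ are regular are dense.*

*Proof.* The subspace $H_\xi$ meets every orbit, as one sees by maximizing $\langle\cdot,\xi\rangle$ on the orbit. So the singular points form a proper algebraic subset of $H_\xi$. The pairs with $x$ regular are therefore dense. They form a manifold of dimension $2\nu-d$.

An excluded pair in this manifold has the form $(x,q+\kappa x)$, with $q$ singular and $x\in H_q$. Fix a singular point $q_0$. By the slice theorem, the nearby points $q$ with the same orbit dimension form a manifold of dimension $\dim Gq_0+\dim B_{q_0}$. The corresponding triples $(q,x,\kappa)$ form a manifold of dimension $\nu+\dim B_{q_0}+1$.

We have $N_{q_0}\ne0$, since regular points are dense. As $q_0$ is not a Lorentz point, (2.2) in its slice gives $\nu-d\ge\dim B_{q_0}+2$. So the manifold of triples has dimension less than $2\nu-d$. Countably many such manifolds account for all excluded pairs, which therefore have measure zero. □

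**Lemma 5.2.** *Let $\delta>0$. A dense set of points $q\in V$ have a neighbourhood in which any two points can be joined by a horizontal polygon in $V$ with at most $2\nu+2$ edges and length at most $\delta$.*

*Proof.* Take a pair $(x,\xi)$ as in Lemma 5.1, and a small $\tau>0$. We first show that
$$\sum_{0<t<\tau}H_{x+t\xi}=V.\tag{5.1}$$
Let $Q$ be the Hessian given by (2.1) at $x$, and put $T=\mathfrak gx$. Then $\mathfrak g(x+t\xi)=(I+tQ)T$. The orthogonal complement of the left side of (5.1) is
$$\{e:(I+tQ)^{-1}e\in T\text{ for }0<t<\tau\}=\{e:Q^ie\in T\text{ for all }i\ge0\}.$$
This space is invariant under the symmetric operator $Q$. If it is nonzero, then $T$ contains an eigenvector of $Q$, with some real eigenvalue $\kappa$. But then $\mathfrak g(\xi-\kappa x)=(Q-\kappa I)T$ has dimension less than $d$, contrary to the choice of the pair. This proves (5.1).

Choose $0<t_1<\dots<t_\nu<\tau$ with $\sum_iH_{x+t_i\xi}=V$. Consider the paths on $[0,\tau]$ that follow $x+t\xi$ until $t_1$ and, at each $t_i$, take a new horizontal velocity close to $\xi$. Their vertices are regular, so these paths form a smooth manifold.

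Changing the velocity at $t_i$ to $\xi+s\eta$, with $\eta\in H_{x+t_i\xi}$, and then going straight, moves the endpoint by $s(\tau-t_i)\eta$. So the endpoint map is a submersion at the straight path. Its image contains a neighbourhood of $q=x+\tau\xi$.

Any two points of this neighbourhood are joined through $x$ by $2\nu+2$ edges of total length $O(\tau)$. Since $\tau$ is arbitrarily small and the points $x$ are dense, the lemma follows. □

Let $\ell(x,y)$ be the infimum of the lengths of the horizontal polygons from $x$ to $y$ with at most $2\nu+4$ edges. Going through the origin shows that $\ell(x,y)\le\|x\|+\|y\|$.

**Proposition 5.3.** *For every $R>0$ there are $C,\varepsilon>0$ such that*
$$\ell(x,gx)\le C\|g-I\|^\varepsilon\qquad(\|x\|\le R,\ g\in G).$$

*Proof.* Put
$$\Lambda(r)=\sup\{\ell(x,gx):\|x\|\le R,\ g\in G,\ \|g-I\|\le r\}.$$
Given $\delta>0$, choose finitely many points $q_i$, with neighbourhoods $U_i$ as in Lemma 5.2, such that each $x$ in the ball is within $\delta$ of some $q_i$.

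Let $hq_i$ be a point of $Gq_i$ nearest to $x$. The segments $[x,hq_i]$ and $[gx,ghq_i]$ are horizontal and have length at most $\delta$. If $\|g-I\|$ is small, then $h^{-1}ghq_i\in U_i$ for all $i$ and all $h\in G$. So $hq_i$ and $ghq_i$ are joined by a horizontal polygon with at most $2\nu+2$ edges and length at most $\delta$. Thus $\ell(x,gx)\le3\delta$, and $\Lambda(r)\to0$ as $r\downarrow0$.

Compact linear groups are real algebraic [18], so $\Lambda$ is semialgebraic by the Tarski–Seidenberg theorem. A bounded semialgebraic function of $r>0$ that tends to zero as $r\downarrow0$ is $O(r^\varepsilon)$ for some $\varepsilon>0$; see [3]. □

## 6. Functions without symmetry

We now prove (i)⇒(ii) in Theorem 1.1. After multiplying by a smooth cutoff, we may assume that the function is defined on $V$ and vanishes outside a ball $\|x\|\le R$.

Let $\mathcal E$ be the space of all such horizontally smooth functions. It is a Fréchet space with the norms
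$$\|f\|_m=\max_{j\le m}\ \sup_{\gamma,t}|(f\circ\gamma)^{(j)}(t)|,$$
where $\gamma$ runs over the unit speed horizontal lines. The operators $(T_gf)(x)=f(gx)$ preserve each norm.

**Proposition 6.1.** *For every $f\in\mathcal E$, the map $g\mapsto T_gf$ from $G$ to $\mathcal E$ is $C^\infty$.*

*Proof.* Proposition 5.3 gives $\|(I-T_g)f\|_0\le C\|g-I\|^\varepsilon\|f\|_1$. The Landau–Kolmogorov inequality [8], applied on each line, gives $\|f\|_m^2\le C_m\|f\|_0\|f\|_{2m}$. Apply it to $(I-T_g)f$ to obtain
$$\|(I-T_g)f\|_m\le C_m\|g-I\|^{\varepsilon/2}\|f\|_{2m}\qquad(m\ge1).\tag{6.1}$$
In particular the action on $\mathcal E$ is continuous.

Fix $X\in\mathfrak g$, write $T_t=T_{\exp tX}$, and choose an integer $j\geq4/\varepsilon$. Iterating (6.1) gives
$$\|(I-T_t)^jf\|_m\le C_mt^2\|f\|_{2^jm}\qquad(|t|\le1).\tag{6.2}$$

A standard smoothing argument turns this into differentiability. Take $\varphi\in C_c^\infty(0,1)$ with integral one, and put
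$$J_r=I-\int(I-T_{rs})^j\varphi(s)\,ds,\qquad0<r\le1.$$
Expanding the power shows that $J_r=\int T_{rs}\psi(s)\,ds$ for a fixed $\psi\in C_c^\infty(\mathbb R)$. Let $\partial_X$ denote the generator of $T_t$. Then $\|\partial_XJ_rf\|_m\le Cr^{-1}\|f\|_m$. From (6.2) and the identity
$$J_{r/2}-J_r=J_{r/2}(I-J_r)-J_r(I-J_{r/2})$$
we get
$$\|\partial_X(J_{r/2}-J_r)f\|_m\le C_mr\|f\|_{2^jm}.$$
Along $r=2^{-i}$, therefore, $J_rf\to f$ and $\partial_XJ_rf$ converges in $\mathcal E$. Passing to the limit in
$$T_tJ_rf-J_rf=\int_0^tT_s\partial_XJ_rf\,ds$$
shows that $\partial_Xf$ exists in $\mathcal E$.

The derivative of $g\mapsto T_gf$ along the right invariant field $X$ is thus $g\mapsto T_g\partial_Xf$. This is a continuous map of the same form, so we may differentiate indefinitely. □

*Proof of* (i)⇒(ii). For $f\in\mathcal E$ define
$$F:V\to C^\infty(G),\qquad F(x)(g)=f(g^{-1}x).$$
By Proposition 6.1, the functions $(g,t)\mapsto f(g^{-1}\gamma(t))$ are smooth, and each of their derivatives is bounded independently of the unit speed horizontal line $\gamma$. So $F$ is well defined and horizontally smooth. It is equivariant for the action of $G$ by left translations.

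There are no Lorentz points, so $(L_k)$ is vacuous. By Theorem 1.2, $F$ is $C^\infty$. So is $f=F(\cdot)(1)$. □

**Corollary 6.2.** *Let the compact group $G\subseteq O(V)$ have no Lorentz points, and let $f:V\to\mathbb R$.*

(i) *Suppose $f$ is continuous, and is $C^\infty$ along the horizontal lines that avoid all singular points. If its arc length derivatives of each order along these lines are uniformly bounded on bounded sets, then $f$ is $C^\infty$ on $V$.*

(ii) *If $f$ is locally bounded and is a polynomial of degree at most $m$ along every horizontal line, then $f$ is a polynomial of degree at most $m$.*

*Proof.* (i) By Lemma 5.1, every horizontal line is a limit of horizontal lines that avoid the singular points. The Arzelà–Ascoli theorem shows that $f$ is horizontally smooth.

(ii) Here $f$ is horizontally smooth, hence smooth. Lines through the origin are horizontal, so $f$ equals its Taylor polynomial of degree $m$ at the origin. □

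## 7. Lorentz points

Let $p$ be a Lorentz point of a linear action. Write $K=G_p^0$, $B=B_p$ and $N=N_p$. As in Section 3, use the real analytic coordinates
$$x=e^A(p+b+z),\qquad A\in\mathfrak m,\ b\in B,\ z\in N,$$
with orthonormal components $b_i$ and $z_l$. The functions $b_i$ and $\|z\|^2$ are locally constant along the orbits. Where $z\ne0$, their gradients form a basis of $H_x$.

### 7.1. The obstruction

The next result proves (iv)⇒(i) and so completes the proof of Theorem 1.1.

**Proposition 7.1.** *There is a horizontally smooth equivariant map $F:V\to V^{\otimes3}$ that is not differentiable at $p$.*

*Proof.* Let $\chi$ be a smooth cutoff with small support, equal to one near zero. On a tube around $Gp$ put
$$F(g(p+b+z))=\chi(\|b\|^2+\|z\|^2)\,\frac{(gz)^{\otimes3}}{\|z\|^2}.$$
Put $F=0$ where $z=0$ and outside the tube. By the slice theorem, $F$ is well defined and equivariant. The map $z^{\otimes3}/\|z\|^2$ is homogeneous of degree one and is not linear, because $\dim N\ge2$. So $F$ is not differentiable at $p$.

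It remains to check horizontal smoothness near $\{z=0\}$ in our coordinates. On this set,
$$\langle\nabla b_i,\nabla z_l\rangle=0,\qquad\langle\nabla z_l,\nabla z_{l'}\rangle=\lambda(b)\delta_{ll'}\tag{7.1}$$
for an analytic function $\lambda$. At $A=0$ this holds because $K$ fixes the point, fixes $B$, and acts irreducibly and nontrivially on $N$. The isometry $e^A$ carries the covectors $db_i$, $dz_l$ at $p+b$ to those at $e^A(p+b)$, which gives (7.1) in general.

Consider a unit speed horizontal segment $x(t)$, with direction $\xi$, in a small compact coordinate neighbourhood. If $z$ vanishes identically on it, so does $F$. Otherwise write $z=re$, with $\|e\|=1$, on a subinterval where $z\ne0$. There
$$\xi=\sum_i\beta_i\nabla b_i+\beta_0\sum_le_l\nabla z_l.$$
The $\beta$'s are analytic functions of $(x,e,\xi)$, also at $z=0$, if we define them by projecting $\xi$ orthogonally onto the span of these independent vectors. By (7.1),
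$$z'=\beta_0\lambda(b)e+r\,\Phi(x,e,\xi),$$
with $\Phi$ analytic. Taking the component perpendicular to $e$ gives
$$e'=\Phi-\langle\Phi,e\rangle e.$$

This is an analytic differential equation on the unit sphere, with no singularity at $r=0$. Its solution extends over the whole segment, and its derivatives are bounded independently of the segment. The identity $z=\langle z,e\rangle e$ persists by analyticity. Hence
$$z^{\otimes3}/\|z\|^2=\langle z,e\rangle\,e^{\otimes3}$$
is uniformly smooth along these segments, and so is $F$. □

### 7.2. Restriction to a subspace

For an important class of maps the conditions at Lorentz points hold automatically. Call an equivariant map $\alpha:V\to\Lambda^qV$ *basic* if $\alpha(x)\in\Lambda^qH_x$ for all $x$. These are the basic differential forms. For $q=1$ they are the horizontal equivariant vector fields, such as the projection onto the Lorentz cone.

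**Lemma 7.2.** *A basic map that is horizontally $C^{k,\omega}$ satisfies $(L_k)$.*

*Proof.* Let $v\in N$ be a unit vector. For small $t$, the vectors $v$ and $\nabla b_i(p+tv)$ are independent. For $t\ne0$ they form a basis of $H_{p+tv}$. Write $\nabla b_I$ for exterior products of the $\nabla b_i$. Then
$$\alpha(p+tv)=\sum_Ia_I(t)\,\nabla b_I(p+tv)+\sum_Jc_J(t)\,v\wedge\nabla b_J(p+tv),$$
with $C^k$ coefficients. This holds at $t=0$ too, by continuity.

The fields $\nabla b_i$ are $K$-equivariant and $K$ is transitive on the sphere. So the coefficients do not depend on $v$. Replacing $(t,v)$ by $(-t,-v)$ shows that the $a_I$ are even and the $c_J$ are odd.

Replace these coefficients by their Taylor polynomials of degree $k$. The right side becomes a smooth function of $z=tv$, and the error is $o(|t|^k)$. This gives $(L_k)$. □

**Corollary 7.3.** *Let $G\subseteq O(V)$ be compact, and let $\Sigma\subseteq V$ be a subspace into which every horizontal line can be moved by an element of $G$.*

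(i) *An equivariant map from $V$ to a smooth module is $C^{k,\omega}$ if and only if its restriction to $\Sigma$ is $C^{k,\omega}$ and it satisfies $(L_k)$.*

(ii) *A basic map $V\to\Lambda^qV$ is $C^{k,\omega}$ if and only if its restriction to $\Sigma$ is.*

*Proof.* If the restriction is $C^{k,\omega}$, then the map is horizontally $C^{k,\omega}$ by equivariance. Apply Theorem 1.2 and Lemma 7.2. The converses are clear. □

In the setting of [19], $\Sigma$ is a plane through the axis. For symmetric matrices under conjugation, $X+tY$ is horizontal when $XY=YX$, so the diagonal matrices will do.

For an arbitrary linear action one may take the fixed space of a principal stabilizer. Indeed, the stabilizer of a principal point $x$ fixes $H_x$, and horizontal lines through principal points are dense. The same reasoning applies to a section of a polar representation. For smooth forms and polar actions, part (ii) is contained in Michor's theorem [17]. Restriction of basic forms to more general sections was studied by Magata [16] under additional hypotheses.
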